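# Message Length in Distributed Asynchronous Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the distributed policy iteration method of Bertsekas and Yu, a processor may transmit a compact representation of its local cost function. We ask how many real numbers a message needs if it must reproduce the span of $k$ given basis functions and the method must still converge. We treat finite-state problems with discount factor $\alpha$, and memoryless codes with a continuous encoder and an arbitrary decoder. In the worst case over bases, the answer is exponential in $k$ for every $\alpha$, and has order $(1-\alpha)^{-(k-1)/2}$ for fixed $k$ as $\alpha\to1$. For every basis, sending the costs of a smallest set of representative states is optimal, up to a factor $k^2$, logarithms, a power of $\alpha$, and the replacement of $\alpha$ by $\alpha^5$. If messages may arrive out of order, these lower bounds hold even for optimal stopping on a single Markov chain known to the designer of the code. For such problems, $k$ numbers suffice for synchronous value iteration.

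## I. INTRODUCTION

When a dynamic programming (DP) problem is divided among processors, each holds the costs of its own states and needs information about the costs held by the others. Two economies are then attractive. The processors may run asynchronously, so that none waits for another. They may also exchange short summaries in place of long vectors. This paper concerns the extent to which the two economies are compatible.

Totally asynchronous iterations were first analyzed by Chazan and Miranker [ChM69], and their general theory is given in [BeT89]. Williams and Baird [WiB93] found that asynchronous policy iteration can cycle. Bertsekas and Yu [BeY10] removed this difficulty by capping each policy evaluation at the result of the latest policy improvement.

The model of [BeY10] allows a processor to communicate a basis function representation of its costs. One case is worked out there (Example 2.5): local costs are kept exactly, and a single weighted average is sent. Vertovec and Margellos [VeM23] give convergence results and an error bound for a value iteration method of this type.

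An average reproduces only constant functions. If a processor has $k$ basis functions suited to its costs, one would expect it to send $k$ coefficients. We ask how many numbers it actually has to send, allowing any memoryless code whose encoder is continuous and which reproduces the span $S$ of the basis functions.

The answer involves the least number $\nu(S,\alpha)$ of states such that each nonzero $s\in S$ exceeds $\alpha\|s\|_\infty$ in absolute value at one of them. Sending the costs of these states gives totally asynchronous convergence for all $\alpha$-discounted problems (Prop. 4.1). Our main results are converses. Throughout, $c$ denotes a positive absolute constant whose value may change.

(a) *Nonlinear codes offer little improvement.* A code that gives convergence for all discounted Markov chains, even synchronously, has length at least $\alpha\nu/(ck\log 2\nu)$, where $\nu=\nu(S,\alpha^2)$. For some $S$ its length is at least $\alpha(1-\alpha^2)^{-(k-1)/2}/(2k+2)$ (Prop. 4.2).

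(b) *Asynchronism alone can make messages exponentially longer.* For optimal stopping on a known chain, $k$ numbers suffice for value iteration with simultaneous updates and constant delays (Prop. 5.1). With bounded, out-of-order delays, there is for every $S$ a chain on which any code needs $\alpha^{11}\nu/(ck\log2\nu)^2$ numbers, where $\nu=\nu(S,\alpha^5)$. For some $S$ the length is exponential in $k$ (Prop. 5.2).

(c) *Exact representability helps at small discount factors.* Suppose a code must serve all chains, but need only find optimal costs that lie in $S$. Then $k$ numbers suffice for $\alpha<1/2$, while exponentially many may be needed for $\alpha>1/2$ (Prop. 6.1).

The positive results adapt known ideas. Interpolation from representative states is due to Tsitsiklis and Van Roy [TsV96]; see also Gordon [Gor95] and Zanette et al. [ZLK19]. These works give sufficient conditions for particular approximation schemes. Prop. 5.1 adapts the contraction argument of [TsV99], and handles constant delays as in passivity theory [AnS89].

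The closest antecedent of (a) is the theorem of Figiel, Johnson, and Schechtman [FJS88] that a *linear* operator of bounded norm on $L_\infty$ may need exponential rank to fix a $k$-dimensional subspace. We also borrow the averaging of Lipschitz maps from Lindenstrauss [Lin64], the use of the Borsuk-Ulam theorem against continuous encoders from [DHM89], and the choice of delays according to signs from [ChM69]. Nearly orthogonal features are a familiar hard case for sample complexity [DKW20]. To our knowledge, the lower bounds for general codes and the separation in (b) are new.

Section II describes the model, and Section III gives the assumptions and two geometric lemmas. Sections IV, V, and VI establish (a), (b), and (c), respectively.

## II. AN ABSTRACT DP MODEL WITH CODED MESSAGES

Let $X$ be a finite set of states and $U(x)$ the set of controls at $x$. Given a real-valued mapping $H$, define for $J\in\mathbb R^X$
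$$(TJ)(x)=\min_{u\in U(x)}H(x,u,J),$$
where the minimum is assumed to be attained. We write $\|\cdot\|$ for the sup-norm and $\mathbf 1$ for the unit constant function. The set $X$ is partitioned into blocks $X_1,\dots,X_n$, and processor $i$ holds the restriction $J_i$ of $J$ to $X_i$.

A *code of length $m$* on a block $Y$ is a mapping $C=D\circ E$, where the encoder $E:\mathbb R^Y\to\mathbb R^m$ is continuous and the decoder $D:\mathbb R^m\to\mathbb R^Y$ is arbitrary. Continuity prevents packing many numbers into the digits of one. The code is *exact* on a subspace $S\subset\mathbb R^Y$ if $C(s)=s$ for all $s\in S$.

Processor $j$ uses a code $C_j$. At time $t$, processor $i$ works with the function $\hat J^{i,t}$ whose components are
$$\hat J^{i,t}_i=J_i^t,\qquad \hat J^{i,t}_j=C_j\big(J_j^{\tau_{ij}(t)}\big),\quad j\ne i,$$
where $0\le\tau_{ij}(t)\le t$. It has disjoint sets of update times $\overline{\mathbf T}_i$ and $\mathbf T_i$. Starting from arbitrary $J^0,V^0,\mu^0$, the algorithm of [BeY10] proceeds as follows for $x\in X_i$.

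(a) If $t\in\overline{\mathbf T}_i$ (*policy improvement*), then
$$J^{t+1}(x)=V^{t+1}(x)=\min_{u\in U(x)}H(x,u,\hat J^{i,t}),\tag{2.1}$$
and $\mu^{t+1}(x)$ is a minimizing control.

(b) If $t\in\mathbf T_i$ (*policy evaluation*), then
$$J^{t+1}(x)=\min\big\{V^t(x),\,H(x,\mu^t(x),\hat J^{i,t})\big\}.\tag{2.2}$$

All other quantities keep their values.

When every $\mathbf T_i$ is empty we speak of *value iteration*. It is *synchronous* if, in addition, all processors update at all times and $\tau_{ij}(t)=t$; we then write $J^{t+1}=FJ^t$. Our counterexamples use only value iteration, so they apply equally to the interpolated variant in Section V of [BeY10].

**Example 2.1: (Aggregation)** Let $E(v)$ be a weighted average of the entries of $v$, and let $D(r)=r\mathbf 1$. This code has length one and is exact on the constants. It yields Example 2.5 of [BeY10]. □

**Example 2.2: (Optimal Stopping)** For a stochastic matrix $P=[p_{xy}]$, a running cost $g$, and a stopping cost $\psi$, let
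$$(TJ)(x)=\min\Big\{\psi(x),\ g(x)+\alpha\sum_yp_{xy}J(y)\Big\}.$$
Stopping may be prohibited at some states. If it is prohibited everywhere, we call the problem a *discounted Markov chain*. □

## III. ASSUMPTIONS AND GEOMETRIC PRELIMINARIES

**Assumption 3.1: (Contraction)** *For some $\alpha\in(0,1)$ and all $x,u,J,J'$,*
$$|H(x,u,J)-H(x,u,J')|\le\alpha\|J-J'\|.$$

**Assumption 3.2: (Total Asynchronism)** *Each $\overline{\mathbf T}_i$ is infinite, and $\tau_{ij}(t)\to\infty$ for all $i\ne j$.*

Assumption 3.1 covers discounted Markov, semi-Markov, and minimax problems. It implies that $T$ has a unique fixed point $J^*$. As in [BeY10], $\tau_{ij}(t)$ need not be monotone in $t$, so messages may arrive out of order.

Let $S\subset\mathbb R^Y$ have dimension $k\ge1$, and let $\theta\in(0,1)$. A set $R\subset Y$ is *$\theta$-norming* if
$$\max_{z\in R}|s(z)|>\theta\|s\|,\qquad\forall\ s\in S,\ s\ne0.$$
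Let $\nu(S,\theta)$ be the least size of such a set. By compactness, a $\theta$-norming set is also $\beta$-norming for some $\beta\in(\theta,1)$.

A *$\theta$-peak family of size $N$* consists of functions $s_1,\dots,s_N\in S$ and states $y_1,\dots,y_N\in Y$, with repetitions allowed, such that $s_l(y_l)=\|s_l\|=1$. Its *overlap* $\Delta$ is the largest number of indices $l$ for which the sets
$$A_l=\{z\in Y:\ |s_l(z)|>\theta\}$$
contain a common state.

**Lemma 3.1:** *Let $\nu=\nu(S,\theta)$. There is a $\theta$-peak family with*
$$\Delta\le ck\log2\nu,\qquad \frac N\Delta\ge\frac{\nu}{ck\log 2\nu}.$$

**Proof:** We use the relative approximation theorem ([LLS01], [HaS11]). Let $\mathcal A$ be a family of subsets of a finite set, with VC-dimension at most $d$, where $d\ge1$. Let $\pi$ be a probability distribution on that set, and let $\epsilon\in(0,1]$. Then there is a list of at most $cd\epsilon^{-1}\log(2/\epsilon)$ points whose empirical distribution $\pi'$ satisfies
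$$|\pi'(A)-\pi(A)|\le\tfrac12\max\{\pi(A),\epsilon\},\qquad\forall\ A\in\mathcal A.$$

For $s\in S$ with $\|s\|=1$, put $A_s=\{z:|s(z)|>\theta\}$. Let $\mathcal U$ contain one such $s$ for each distinct set $A_s$, with its sign chosen so that it takes the value 1. A set is $\theta$-norming exactly when it meets all the $A_s$. By the minimax theorem,
$$\epsilon:=\max_\pi\min_{s\in\mathcal U}\pi(A_s)=\min_\omega\max_{z\in Y}\omega\{s:z\in A_s\},$$
where $\pi$ and $\omega$ range over distributions on $Y$ and $\mathcal U$. The uniform distribution on a smallest norming set shows that $\epsilon\ge1/\nu$.

Both families of sets appearing here are cut out by unions of two halfspaces in $\mathbb R^k$, so both have VC-dimension at most $ck$. Applied to an optimal $\pi$, the theorem gives a list that meets every $A_s$. Hence $\nu\le ck\epsilon^{-1}\log2\nu$. Applied to an optimal $\omega$, it gives a peak family with $N\le ck\epsilon^{-1}\log2\nu$ and $\Delta\le3\epsilon N/2$. These three inequalities imply the result. **Q.E.D.**

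**Lemma 3.2:** *Let $k\ge2$ and $\theta\in(0,1)$.*

(a) *Every $k$-dimensional $S$ satisfies $\nu(S,\theta)\le c^k(1-\theta)^{-(k-1)/2}$.*

(b) *There are a finite set $Y$ with $|Y|\ge(1-\theta^2)^{-(k-1)/2}$, a $k$-dimensional $S\subset\mathbb R^Y$, and functions $s_y\in S$, $y\in Y$, such that $s_y(y)=1$ and $|s_y(z)|\le\theta$ for $z\ne y$. These form a $\theta$-peak family with $N=|Y|$ and $\Delta=1$.*

**Proof:** (a) Let $\phi(y)\in\mathbb R^k$ be the vector of basis function values at $y$, and let $K$ be the convex hull of the points $\pm\phi(y)$. By [NNR20], for any convex body $K\subset\mathbb R^k$ with centroid 0 and any $\epsilon\in(0,1/2)$, some polytope with at most $c^k\epsilon^{-(k-1)/2}$ vertices lies between $(1-\epsilon)K$ and $K$. Take $\epsilon=(1-\theta)/2$, and write each vertex as a convex combination of at most $k+1$ points $\pm\phi(y)$. The states used form a $\theta$-norming set.

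(b) Let $Y$ be a maximal set of Euclidean unit vectors in $\mathbb R^k$ with $|\langle y,z\rangle|\le\theta$ for $y\ne z$. By maximality $Y$ spans $\mathbb R^k$. Let $S$ consist of the linear functions on $Y$, and let $s_y(z)=\langle y,z\rangle$.

The sets $\{x:|\langle x,y\rangle|>\theta\}$, $y\in Y$, cover the sphere. For uniformly distributed $x$, the variable $1-\langle x,y\rangle^2$ has density proportional to $u^{(k-3)/2}(1-u)^{-1/2}$ on $(0,1)$. The substitution $u=(1-\theta^2)u'$ shows that each of these sets has probability at most $(1-\theta^2)^{(k-1)/2}$. This gives the bound on $|Y|$. **Q.E.D.**

## IV. CODES FOR ALL DISCOUNTED PROBLEMS

We begin with a contraction version of the argument used for Prop. 4.1 of [BeY10].

**Lemma 4.1:** *Let Assumptions 3.1 and 3.2 hold, and let $F\tilde J=\tilde J$. Suppose that for some $L\in[1,1/\alpha)$,*
$$\|C_i(v)-C_i(\tilde J_i)\|\le L\|v-\tilde J_i\|,\qquad\forall\ i,\ v.$$
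*Then $J^t\to\tilde J$ and $V^t\to\tilde J$.*

**Proof:** Let $W^t(x)$ be the minimum in Eq. (2.1). If all iterates used at time $t$ are within $r$ of $\tilde J$, then $|W^t(x)-\tilde J(x)|\le\alpha Lr$. The update (2.2) lies between $\min\{V^t(x),W^t(x)\}$ and $V^t(x)$. By induction, all $J^t$ and $V^t$ are within $\max\{\|J^0-\tilde J\|,\|V^0-\tilde J\|\}$ of $\tilde J$.

Suppose that $\|J^t-\tilde J\|\le r$ for all large $t$. By Assumption 3.2, $\|W^t-\tilde J\|\le\alpha Lr$ from some time on. Once each processor has made a further improvement, $V^t$ and $J^t$ remain within $\alpha Lr$ of $\tilde J$. Repeating this argument proves convergence. **Q.E.D.**

**Proposition 4.1:** *Let $R_i\subset X_i$ be $\beta$-norming for subspaces $S_i$, where $\alpha<\beta<1$. There are linear codes of lengths $|R_i|$, exact on $S_i$, such that under Assumptions 3.1 and 3.2, $J^t$ and $V^t$ converge to the unique fixed point $\tilde J$ of $F$. Moreover,*
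$$\|\tilde J-J^*\|\le\frac{\alpha(1+\beta)}{\beta-\alpha}\,\max_i\min_{s\in S_i}\|J_i^*-s\|.\tag{4.1}$$
*In particular, lengths $\nu(S_i,\alpha)$ suffice for convergence.*

**Proof:** For $y\in X_i$, the functional $s|_{R_i}\mapsto s(y)$, $s\in S_i$, is well defined and has norm at most $1/\beta$. By the Hahn-Banach theorem there are weights with
$$s(y)=\sum_{z\in R_i}q_{yz}s(z)\quad\forall\ s\in S_i,\qquad\sum_{z\in R_i}|q_{yz}|\le1/\beta.$$
Encode by restriction to $R_i$, and decode with these weights. Then $F$ is a contraction of modulus $\alpha/\beta$, and Lemma 4.1 applies.

If $\epsilon$ denotes the maximum in Eq. (4.1), then $\|C_i(J_i^*)-J_i^*\|\le(1+1/\beta)\epsilon$. Therefore
$$\|\tilde J-J^*\|\le(\alpha/\beta)\|\tilde J-J^*\|+\alpha(1+1/\beta)\epsilon,$$
which is Eq. (4.1). **Q.E.D.**

For the converse, fix a $\theta$-peak family and a code $C$ of length $m$ that is exact on $S$. Define $G:\mathbb R^Y\to\mathbb R^N$ by $G_l(v)=C(v)(y_l)$. Where $G$ is differentiable, put
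$$Q_{lz}(v)=\Big|\frac{\partial G_l(v)}{\partial v(z)}\Big|,\qquad r_l(v)=\sum_{z\in Y}Q_{lz}(v),\qquad d_l(v)=\sum_{z\in A_l}Q_{lz}(v).$$
Thus $r_l$ is the total sensitivity of the $l$th decoded value, and $d_l$ is the part due to states near its peak. A bar denotes an average over $l=1,\dots,N$.

The next lemma says that a short code can make $d_l$ comparable to $r_l$ for only a few $l$, while exactness forces $\bar r$ or $\bar d$ to be large.

**Lemma 4.2:** *Suppose that $G$ is Lipschitz. Then there are a limit $(r,d)$ of vectors $(r(v),d(v))$, taken along points of differentiability, and numbers $\lambda_l\ge0$, such that*
$$d_l\le\lambda_lr_l\quad\forall\ l,\qquad\sum_l\lambda_l\le\Delta m,\tag{4.2}$$
$$\theta\bar r+(1-\theta)\bar d\ge1.\tag{4.3}$$

**Proof:** Let $G$ be differentiable at $v$. We first show that $G'(v)$ has rank at most $m$. Otherwise it is injective on a subspace of dimension $m+1$. For each $h>0$, the Borsuk-Ulam theorem gives a unit vector $u_h$ in that subspace with $E(v+hu_h)=E(v-hu_h)$. Then
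$$0=G(v+hu_h)-G(v-hu_h)=2hG'(v)u_h+o(h),$$
which is impossible for small $h$.

Give the row space of $G'(v)$ the $\ell_1$-norm. By Auerbach's lemma it has a basis of at most $m$ unit vectors $f_j$, in which the coefficients of any vector are bounded in absolute value by its norm. Hence $Q_{lz}(v)\le r_l(v)\sum_j|f_j(z)|$. Thus Eq. (4.2) holds at $v$ with
$$\lambda_l(v)=\sum_{z\in A_l}\sum_j|f_j(z)|.$$

Next let $\Omega_M$ be the sum of the Euclidean ball of radius $M$ in $S$ and the Euclidean unit ball in $S^\perp$. The function $G_l(v)-v(y_l)$ is Lipschitz and vanishes on $S$, so it is bounded on $\Omega_M$ uniformly in $M$. Integrate its derivative in the direction $s_l$ over $\Omega_M$, first along lines parallel to $s_l$. The result is $O(M^{k-1})$, whereas the volume of $\Omega_M$ is proportional to $M^k$. Since $s_l(y_l)=1$, the average of $G_l'(v)s_l$ over $\Omega_M$ tends to 1 as $M\to\infty$.

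By Rademacher's theorem $G$ is differentiable almost everywhere, and at such points
$$G_l'(v)s_l\le\theta r_l(v)+(1-\theta)d_l(v).$$
Averaging over $l$, we obtain a sequence of such points along which the lower limit of $\theta\bar r(v)+(1-\theta)\bar d(v)$ is at least 1. The vectors $r(v),d(v),\lambda(v)$ are bounded, so a subsequence gives the result. **Q.E.D.**

**Proposition 4.2:** *Let $C$ be a code of length $m$ on $Y$, exact on a $k$-dimensional subspace $S$. Consider four processors, each holding a copy of $Y$ and using $C$. Suppose that synchronous value iteration converges for every $\alpha$-discounted Markov chain and every initial condition. Then every $\theta$-peak family with $\theta<\alpha$ satisfies*
$$m\ge\frac{\alpha-\theta}{1-\theta}\cdot\frac N\Delta.\tag{4.4}$$
*Consequently $m\ge\alpha\nu/(ck\log2\nu)$, where $\nu=\nu(S,\alpha^2)$. For each $k\ge2$ and $\alpha$, there is an $S$ for which*
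$$m\ge\frac{\alpha}{2(k+1)}\,(1-\alpha^2)^{-(k-1)/2}.\tag{4.5}$$

**Proof:** We claim that $C$ is Lipschitz with constant $1/\alpha$. If not, there are $v$, $w\ne0$, and $y$ with
$$C(v\pm w)(y)=M\pm\zeta,\qquad\alpha|\zeta|>\|w\|.$$
Number the processors modulo 4, and put $\sigma_z=w(z)/(\alpha\zeta)\in[-1,1]$. From state $z$ of processor $i$, move to state $y$ of processor $i+1$ with probability $(1+\sigma_z)/2$, and to state $y$ of processor $i+2$ otherwise. Let the cost be $v(z)-\alpha M$. Substitution shows that $J_i^t=v+(-1)^{i+t}w$ is a trajectory of synchronous value iteration, a contradiction.

Thus $r_l\le1/\alpha$ in Lemma 4.2. Eqs. (4.2) and (4.3) give $\alpha\le\theta+(1-\theta)\Delta m/N$, which is Eq. (4.4). The second assertion follows from Lemma 3.1 with $\theta=\alpha^2$.

For Eq. (4.5), use Lemma 3.2(b) with $\theta=\alpha-\alpha(1-\alpha)/k$. Then
$$\frac{\alpha-\theta}{1-\theta}\ge\frac\alpha{k+1},\qquad1-\theta^2\le(1-\alpha^2)(1+1/k),$$
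and $(1+1/k)^{(k-1)/2}<2$. **Q.E.D.**

For ten basis functions and $\alpha=0.99$, the bound (4.5) is about two million.

## V. CODES FOR A KNOWN MARKOV CHAIN

In Prop. 4.2 the chain was chosen after the code. We now reverse the order. We consider the stopping problems of Example 2.2, and allow the codes to depend on $P$ and $\alpha$, though not on the costs $g$ and $\psi$.

Define a row vector $\xi$ and weights $\eta_y$ by
$$\xi=\mathbf 1'(I-\alpha P)^{-1},\qquad\eta_y=1+\alpha\sum_{x\notin X_i}\xi_xp_{xy},\quad y\in X_i.$$
The weight $\eta_y$ is a discounted count of the sojourns in $X_i$ that begin at $y$. Since $\xi=\mathbf 1'+\alpha\xi P$, we have for $y\in X_i$
$$\alpha\sum_{x\in X_i}\xi_xp_{xy}=\xi_y-\eta_y,\qquad\alpha\sum_{x\notin X_i}\xi_xp_{xy}\le\eta_y.\tag{5.1}$$
Let $\Pi_i$ be the least squares projection onto $S_i$ with weights $\eta_y$. This is a code of length $\dim S_i$, exact on $S_i$.

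**Proposition 5.1:** *Consider a stopping problem with codes $C_i=\Pi_i$. Then $F$ has a unique fixed point $\tilde J$, which equals $J^*$ if $J_i^*\in S_i$ for all $i$. Value iteration converges to $\tilde J$ if all processors update at all times and $\tau_{ij}(t)=\max\{t-\delta_{ij},0\}$ for constants $\delta_{ij}$.*

**Proof:** Write $\|e\|_\xi^2=\sum_x\xi_xe(x)^2$, and let $\Pi$ act blockwise. For $e=J-J'$ and $x\in X_i$, Jensen's inequality gives
$$(FJ-FJ')(x)^2\le\alpha^2\sum_{y\in X_i}p_{xy}e(y)^2+\alpha^2\sum_{y\notin X_i}p_{xy}(\Pi e)(y)^2.\tag{5.2}$$
Multiply by $\xi_x$ and sum over $x$. By Eq. (5.1) and the inequality $\sum_y\eta_y(\Pi e)(y)^2\le\sum_y\eta_ye(y)^2$, we obtain $\|FJ-FJ'\|_\xi^2\le\alpha\|e\|_\xi^2$. So $F$ has a unique fixed point. If $J_i^*\in S_i$ for all $i$, then $FJ^*=TJ^*=J^*$.

Now let $e^t=J^t-\tilde J$ and $\delta=\max\delta_{ij}$. The bound (5.2) holds for $e^{t+1}(x)^2$, with $e^t$ in the first sum and the delayed errors in the second. On each link, a positive time index is used at most once, and index 0 at most $\delta+1$ times. Summing also over time gives
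$$\sum_{t=0}^M\|e^{t+1}\|_\xi^2\le\alpha\sum_{t=0}^M\|e^t\|_\xi^2+\alpha\delta\|e^0\|_\xi^2.$$
Hence $\sum_t\|e^t\|_\xi^2<\infty$. **Q.E.D.**

We now show that total asynchronism can remove the benefit of knowing the chain. Given $S\subset\mathbb R^Y$, fix a $\theta$-peak family with $\theta=\alpha^5$. One *main processor* holds $Y$. There are further states $a_l$, $l=1,\dots,N$, and $b_z$, $z\in Y$. Each is held by its own *relay processor*, which sends its single value uncoded.

The chain moves from $z$ to $b_z$, and from $a_l$ to $y_l$, with probability one. From $b_z$ it moves to $a_l$ with a probability $p_{zl}$, chosen so that
$$\sum_lp_{zl}=1,\qquad p_{zl}\ge\frac\alpha N+\frac{1-\alpha}\Delta\,1_{A_l}(z).\tag{5.3}$$
Such a choice is possible because $z$ belongs to at most $\Delta$ of the sets $A_l$.

**Proposition 5.2:** *On this chain, let the main processor use a code of length $m$ that is exact on $S$. Suppose that value iteration converges for every stopping problem with discount factor $\alpha$, every initial condition, and every schedule with bounded delays and bounded intervals between updates. Then*
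$$m\ge\frac{\alpha^{11}N}{4000\,\Delta^2}.\tag{5.4}$$
*Consequently, for every $k$-dimensional $S$ there is a chain on which*
$$m\ge\frac{\alpha^{11}\nu}{(ck\log2\nu)^2},\qquad\nu=\nu(S,\alpha^5).\tag{5.5}$$
*For each $k\ge2$ and $\alpha$, there are an $S$ and a chain on which*
$$m\ge\frac{\alpha^{11}}{4000}\,(1-\alpha^{10})^{-(k-1)/2}.\tag{5.6}$$

**Proof:** We use the notation of Lemma 4.2.

*Step 1: A condition for oscillation.* Let $v,w\in\mathbb R^Y$, with all entries of $w$ positive. Let $G_l^-$ and $G_l^+$ be the minimum and maximum of $G_l$ over the vertices of the box $[v-w,v+w]$, attained at vertices $u_l^-$ and $u_l^+$. We claim that it is impossible to have
$$\alpha^3\sum_lp_{zl}(G_l^+-G_l^-)\ge2w(z),\qquad\forall\ z\in Y.\tag{5.7}$$

Suppose that Eq. (5.7) holds, and put $B_z^\pm=\alpha^2\sum_lp_{zl}G_l^\pm$. At the relays, prohibit stopping and let $g=0$. At $z\in Y$, let
$$\psi(z)=v(z)+w(z),\qquad g(z)=v(z)-w(z)-\alpha B_z^-.$$
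An update at $z$ gives $v(z)-w(z)$ if it reads the value $B_z^-$ from $b_z$. By Eq. (5.7), it gives $v(z)+w(z)$ if it reads $B_z^+$.

Start with $J^0(a_l)=\alpha G_l^+$ and $J^0(b_z)=B_z^-$, and perform the following round.

1. All $b_z$ update from the current values at the $a_l$, and become $B_z^+$.
2. The main processor updates $2N$ times, producing the vectors $u_l^\pm$. It can produce any vertex, by reading each $b_z$ from just before or just after item 1.
3. Each $a_l$ reads the message that encodes $u_l^-$, and becomes $\alpha G_l^-$.
4. All $b_z$ update from the current values, and become $B_z^-$.
5. Each $a_l$ reads the message that encodes $u_l^+$, and becomes $\alpha G_l^+$.

The round takes $2N+4$ time steps, updates every processor, uses no information from before its start, and restores the relay values. It can therefore be repeated forever. Eq. (5.7) implies that $u_l^+\ne u_l^-$ for some $l$, so $J^t$ does not converge. This proves the claim.

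*Step 2: $G$ is Lipschitz.* Take $w=h\mathbf 1$. Since Eq. (5.7) fails and $p_{zl}\ge\alpha/N$, we have $G_l^+-G_l^-\le2hN/\alpha^4$ for all $l$. Two vectors that differ by $2h$ in a single coordinate are vertices of such a box. Changing one coordinate at a time shows that $G$ is Lipschitz.

*Step 3: A bound on the derivative.* Put $\kappa=\alpha^3(1-\alpha)/\Delta$. We claim that at each point $v$ of differentiability,
$$\bar r+\kappa\,\overline{d^2}\le\alpha^{-4},\tag{5.8}$$
where $\overline{d^2}=N^{-1}\sum_ld_l^2$ and the argument $v$ is suppressed. Define
$$w(z)=1+\kappa\sum_{l:\,z\in A_l}d_l.$$
Then $(Qw)_l\ge r_l+\kappa d_l^2\ge d_l$. By Eq. (5.3),
$$\alpha^3\sum_lp_{zl}(Qw)_l\ge\alpha^4\big(\bar r+\kappa\,\overline{d^2}\big)+\kappa\sum_{l:\,z\in A_l}d_l.$$
If Eq. (5.8) fails, the right side strictly exceeds $w(z)$ for every $z$. For the box $[v-hw,v+hw]$ we have $G_l^+-G_l^-=2h(Qw)_l+o(h)$. This box then satisfies Eq. (5.7) for small $h$, contrary to Step 1.

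*Step 4: The length of the code.* Take $r,d,\lambda$ from Lemma 4.2. Eq. (5.8) passes to the limit. Since $\bar r\le\alpha^{-4}$ and $\theta=\alpha^5$, Eq. (4.3) gives
$$\bar d\ge\frac{1-\alpha}{1-\alpha^5}\ge\frac15.$$
Since $d_l\le r_l$, Eq. (4.3) also gives $\bar r\ge1$. Therefore, by Eq. (5.8),
$$\overline{d^2}\le\frac{\alpha^{-4}-1}\kappa\le\frac{4\Delta}{\alpha^7}.$$

By Eq. (4.2), the indices with $\lambda_l\le\alpha^4/10$ contribute at most $\alpha^4\bar r/10\le1/10$ to $\bar d$. There are at most $10\Delta m/\alpha^4$ other indices, and they contribute at least $1/10$. The Cauchy-Schwarz inequality yields
$$\frac1{100}\le\frac{10\Delta m}{\alpha^4N}\cdot\frac{4\Delta}{\alpha^7},$$
which is Eq. (5.4). Eqs. (5.5) and (5.6) follow from Lemmas 3.1 and 3.2(b). **Q.E.D.**

The bound (5.6) is exponential in $k$ for each fixed $\alpha$, although Prop. 5.1 applies to the same chain with $m=k$. Since $1-\alpha^{10}\le10(1-\alpha)$, it also matches the upper bound from Prop. 4.1 and Lemma 3.2(a) within a factor $c^k\alpha^{-11}$. Thus for fixed $k$ the worst-case length has order $(1-\alpha)^{-(k-1)/2}$ as $\alpha\to1$, whether or not the chain is known.

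Exactness entered Props. 4.2 and 5.2 only through the boundedness of $G_l(v)-v(y_l)$ near $S$. Both results therefore hold under the weaker condition $\sup_{s\in S}\|C(s)-s\|<\infty$.

## VI. A VARIATION: REPRESENTABLE OPTIMAL COSTS

In the preceding counterexamples, $J^*$ need not lie in the span of the basis functions. Call a problem *representable* if $J_i^*\in S_i$ for all $i$. If we require convergence to $J^*$ only for such problems, the worst-case length changes abruptly at $\alpha=1/2$. Part (a) below is the standard factor-two estimate for a best approximation.

**Proposition 6.1:**

(a) *If $\alpha<1/2$, there are codes of lengths $\dim S_i$, exact on $S_i$, such that $J^t\to J^*$ for every representable problem under Assumptions 3.1 and 3.2.*

(b) *If $\alpha>1/2$ and $k\ge2$, there is a $k$-dimensional $S\subset\mathbb R^Y$, with*
$$|Y|\ge\big(4\alpha(1-\alpha)\big)^{-(k-1)/2},$$
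*that has the following property. Let four processors hold copies of $Y$ and use a common code, exact on $S$, of length $m<|Y|$. Then there is a representable $\alpha$-discounted Markov chain for which $F$ has a fixed point other than $J^*$.*

Started with $J^0=V^0$ at this fixed point, the algorithm stays there under every schedule. So in (b) the message cannot be shortened by even one number.

**Proof:** (a) Let $C_i(v)$ be the best approximation to $v$ from $S_i$ in the $\ell_p$-norm, where $1<p<\infty$. It is unique and continuous in $v$, and is encoded by its coefficients. For $s\in S_i$,
$$\|C_i(v)-s\|\le\|C_i(v)-v\|_p+\|v-s\|\le\big(|X_i|^{1/p}+1\big)\|v-s\|.$$
For large $p$, Lemma 4.1 applies with $\tilde J=J^*$.

(b) Use Lemma 3.2(b) with $\theta<2\alpha-1$. Since $|Y|$ is an integer, the stated bound on $|Y|$ holds when $\theta$ is close enough to $2\alpha-1$. Put $\rho=(1+\theta)/2<\alpha$.

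For an interval $I$, let $\Gamma(I)$ be the set of numbers
$$\alpha\big(C(v)(y)-s(y)\big),$$
where $s\in S$, $y\in Y$, and all entries of $v-s$ lie in $I$. We first find a compact interval $I$ of positive length that is contained in the convex hull of $\Gamma(I)$.

For $\lambda\in[-\rho,\rho]$, let $I_\lambda=[\lambda-\rho,\lambda+\rho]$. Exactness gives $0\in\Gamma(I_\lambda)$. Since $m<|Y|$, the Borsuk-Ulam theorem gives $u$ with
$$\|u\|=1-\rho,\qquad E(\lambda\mathbf 1+u)=E(\lambda\mathbf 1-u).$$
After a change of sign, we may assume that $u(y)=1-\rho$ for some $y$. Then
$$\|u-s_y\|\le\max\{\rho,\,1-\rho+\theta\}=\rho.$$
The pairs $(v,s)=(\lambda\mathbf 1\pm u,\pm s_y)$ have the same decoded vector, so they give two elements of $\Gamma(I_\lambda)$ that differ by $2\alpha$.

Call $\lambda$ *high* if $\Gamma(I_\lambda)$ has an element at least $\lambda+\alpha$, and *low* if it has an element at most $\lambda-\alpha$. We have shown that every $\lambda$ is high or low. If $\rho$ is high, take $I=I_\rho=[0,2\rho]$. If $-\rho$ is low, take $I=I_{-\rho}$.

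Otherwise $-\rho$ is high and $\rho$ is low. A grid from $-\rho$ to $\rho$ with mesh at most $\alpha-\rho$ then has adjacent points $\lambda<\lambda'$, with $\lambda$ high and $\lambda'$ low. In this case take
$$I=I_\lambda\cup I_{\lambda'}\subset[\lambda'-\alpha,\lambda+\alpha].$$

In all cases there are $\gamma^\pm\in\Gamma(I)$ with $I\subset[\gamma^-,\gamma^+]$. Let $(v^\pm,s^\pm,y^\pm)$ be triples that produce them. At least one of $\gamma^\pm$ is nonzero, so by exactness $v^+\ne s^+$ or $v^-\ne s^-$.

Give two processors the sign $+$ and two the sign $-$. From state $z$ of a processor with sign $\sigma$, move with probability $p$ to state $y^+$ of another processor with sign $+$. Otherwise move to state $y^-$ of another processor with sign $-$. Here $p\in[0,1]$ is chosen so that
$$p\gamma^++(1-p)\gamma^-=v^\sigma(z)-s^\sigma(z).$$
Let $J^*$ equal $s^\sigma$ on each block of sign $\sigma$, and set $g=J^*-\alpha PJ^*$, so that $J^*$ is the cost function of the chain. The last displayed equation says that the function equal to $v^\sigma$ on each block of sign $\sigma$ is a fixed point of $F$. It differs from $J^*$. **Q.E.D.**

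## VII. CONCLUDING REMARKS

For memoryless codes with continuous encoders, the message length needed by asynchronous policy iteration is governed by the number of states required to norm the span of the basis functions. That number is one for the aggregation scheme of [BeY10], and it can be exponential in the dimension for other bases. In stopping problems, knowledge of the chain reduces the length to the dimension when updates are synchronous, but it need not do so under total asynchronism.

Our lower bounds do not cover protocols with memory, which could, for example, use round numbers to restore synchronous operation. The proof of Prop. 5.2 also uses out-of-order delivery. We do not know whether, for a known chain and fixed $\alpha$, a length polynomial in $k$ suffices when every $\tau_{ij}(t)$ is nondecreasing.
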